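\documentclass[a4paper, 11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\def\T{^{\rm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Local State Reconstruction of Time-varying Multi-agent Systems: A Size-independent Gain on Chains and an Exact Graph Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of node states in continuous-time consensus networks from the signals held by some of the agents. The graph is undirected, and the weights are known, nonnegative and bounded. They may switch arbitrarily, provided that every edge accumulates a fixed amount of weight in every time window of length $T$. For a chain of $N$ agents, we prove that the state of one end agent over any time $\tau\geq 9NT$ determines the current state of the network, with an optimal noise gain between $c\exp(cN^2T/\tau)$ and $C\exp(CN^2T/\tau)$. The constants depend only on the bounds on the weights. On the consensus time scale $N^2T$ the gain is therefore bounded independently of the size of the chain. For a general connected graph, let the observing agents know their own states and the weighted signals on their own edges. We show that uniform complete observability holds for all such weights if and only if the remaining agents induce a disjoint union of paths, each having an end adjacent to an observing agent. The main tools are the total nonnegativity of the Kalman filter covariance and an entropy bound for minors of the observability Gramian.
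\end{abstract}

\section{Introduction}
\subsection{Motivation}
Anderson, Shi and Trumpf \cite{AST} linked consensus over undirected switching graphs to uniform complete observability. They showed that, under joint connectivity, the signals on all the edges determine the node states up to their average. They also asked whether the states can be recovered from signals at one or more nodes, and noted that a full characterization on general graphs is difficult.

This question has a quantitative side. With a fixed number of sensors, the smallest eigenvalue of the observability Gramian is often exponentially small in the number of agents \cite{PZB}, so an observable network may be impossible to estimate from noisy data. However, consensus dynamics also forget their initial state, and an agent usually needs the current one. We would like to know which agents can recover the current state whatever the switching is, how long they must observe, and how much noise is amplified.

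In this paper, we answer these questions for a chain observed at one end, up to constants. We then show that, for agents that use their own states and the signals on their own edges, chains are the only unobserved pieces that a network can contain if reconstruction is to succeed under every persistent switching. The weights have no regularity in space or time, and the graph may be disconnected at every instant, so spectral methods are not available. We use total positivity instead.

\subsection{The Model}
Let $\mathbf{G}=(\mathbf{V},\mathbf{E})$ be a connected undirected graph with $\mathbf{V}=\{1,\dots,N\}$ and $N\geq2$. The node states $x_i(t)\in\mathbb{R}$ obey
\begin{align}\label{sys}
\frac{d}{dt}x_i(t)=\sum_{j=1}^N a_{ij}(t)\big(x_j(t)-x_i(t)\big),
\end{align}
where $a_{ij}=a_{ji}$, and $a_{ij}\equiv0$ unless $\{i,j\}\in\mathbf{E}$. As in \cite{AST}, the weights are known to whoever performs the reconstruction.

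\medskip
\noindent{\bf Weights Assumption}. The weights are measurable, and there are $\delta,T,A^\ast>0$ such that
$$
0\leq a_{ij}(t)\leq A^\ast,\qquad \int_s^{s+T}a_{ij}(r)dr\geq\delta
$$
for all $\{i,j\}\in\mathbf{E}$ and all $s,t\geq0$.
\medskip

We call $\mathbf{G}$ the {\it chain} if its edges are $\{i,i+1\}$, $1\leq i<N$. On the chain, the integral condition is exactly the joint $(\delta,T)$-connectivity of \cite{AST}. On graphs with cycles it is stronger. Throughout the paper, $c$ and $C$ denote positive constants that depend only on $\delta$ and $A^\ast T$.

\begin{definition}
The reconstruction gain of the chain over the time $\tau$ is
$$
\Gamma(\tau)=\sup\Big\{\max_{i}|x_i(\tau)|:\ x\mbox{ solves (\ref{sys}) and }\frac1\tau\int_0^\tau x_1(t)^2dt\leq1\Big\}.
$$
\end{definition}

By the Riesz representation theorem, $\Gamma(\tau)$ is the best noise gain of a linear estimator of $x(\tau)$ that uses only $x_1$ and is exact on noise-free data. The error of the best estimator at each node is at most $\Gamma(\tau)$ times the root mean square of the measurement noise.

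\subsection{Main Results}
Our first result determines the gain for every admissible choice of weights.

\begin{theorem}\label{thm1}
Let $\mathbf{G}$ be the chain and let the Weights Assumption hold. Then
\begin{align}\label{main}
c\,e^{cN^2T/\tau}\leq\Gamma(\tau)\leq C\,e^{CN^2T/\tau}\qquad\mbox{for all }\tau\geq9NT.
\end{align}
\end{theorem}

A chain needs a time of order $N^2T$ to approach consensus. By Theorem \ref{thm1}, an end agent that records only its own state for any fixed fraction of this time recovers every other state, with a gain that stays bounded as $N\to\infty$. The restriction on $\tau$ cannot be relaxed by more than a constant factor (Remark \ref{rem}).

On a general graph, let $\mathbf{S}\subseteq\mathbf{V}$ be a nonempty set of observing agents. An agent that runs (\ref{sys}) holds its own state and the terms of its own sum.

\begin{definition}
The local signals of $\mathbf{S}$ are
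$$
x_v(t)\quad\mbox{and}\quad f_{vj}(t)=a_{vj}(t)\big(x_j(t)-x_v(t)\big),\qquad v\in\mathbf{S},\ j\in\mathbf{V}.
$$
Collect them in a vector $y(t)$. The system (\ref{sys}) is uniformly completely observable from $\mathbf{S}$ if there are $\alpha_1,\alpha_2,\tau>0$ such that
$\alpha_1\|x(s)\|^2\leq\int_s^{s+\tau}\|y(t)\|^2dt\leq\alpha_2\|x(s)\|^2$
for all solutions and all $s\geq0$.
\end{definition}

Let $\mathbf{G}-\mathbf{S}$ be the graph induced by the other agents. A single node counts as a path.

\begin{theorem}\label{thm2}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The system (\ref{sys}) is uniformly completely observable from $\mathbf{S}$ for all $\delta,T,A^\ast$ and all weights that satisfy the Weights Assumption.
\item[(ii)] For all periodic, piecewise constant weights with values in $\{0,1\}$ that switch on every edge for a positive time, only the zero solution has identically zero local signals.
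\item[(iii)] Every connected component of $\mathbf{G}-\mathbf{S}$ is a path with an end node adjacent to $\mathbf{S}$.
\end{itemize}
\end{theorem}

\subsection{Generalizations}
We give three consequences of these theorems.

\subsubsection{Robust Reconstruction}
Add a locally bounded measurable disturbance $w_i(t)$ to the right-hand side of (\ref{sys}). The next bound involves one unobserved path only. Its constants do not depend on the rest of the network.

\begin{theorem}\label{thm3}
Let the Weights Assumption hold. Let a component $\mathbf{B}$ of $\mathbf{G}-\mathbf{S}$ be a path with $n-1$ nodes and an end adjacent to $v\in\mathbf{S}$. Put
$$
g=\sum_{i\in\mathbf{B}\cup\{v\}}|w_i|+\sum_{j\in\mathbf{V}}|f_{vj}|+\sum_{v'\in\mathbf{S}}\sum_{j\in\mathbf{B}}|f_{v'j}|.
$$
Then, for $\tau\geq9nT$, every solution of the disturbed system satisfies
$$
\max_{i\in\mathbf{B}}|x_i(\tau)|\leq Ce^{Cn^2T/\tau}\sup_{0\leq t\leq\tau}\big(|x_v(t)|+nTg(t)\big).
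$$
\end{theorem}

Applied to the difference of two trajectories, this bounds the error of any estimate that is consistent with the noisy local signals and with the disturbance bounds.

\subsubsection{Control by a Single Agent}
\begin{theorem}\label{thm4}
Let $\mathbf{G}$ be the chain, let the Weights Assumption hold, and add an input $u(t)$ to the equation of node $1$. For all $x(0)$, $b\in\mathbb{R}$ and $\tau\geq9NT$, there is an input that gives $x_1(\tau)=\dots=x_N(\tau)=b$ and satisfies
$$
\Big(\frac1\tau\int_0^\tau u(t)^2dt\Big)^{1/2}\leq\frac{C}{\tau}\,e^{CN^2T/\tau}\sum_{i=1}^N|x_i(0)-b|.
$$
\end{theorem}

\subsubsection{Choosing the Observing Agents}
\begin{theorem}\label{thm5}
Finding a smallest set $\mathbf{S}$ that satisfies the conditions of Theorem \ref{thm2} is NP-hard. Such a set of at most four times the smallest size can be found in polynomial time.
\end{theorem}

\subsection{Some Remarks}
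Most work on observability from nodes, or on its dual, concerns rank conditions. This includes the results for fixed graphs in \cite{Rahmani,PN}, the zero forcing criterion \cite{MZC}, and the structural results for time-varying networks in \cite{RHS,MHM,SKP}. Theorem \ref{thm2} shows that intermittent links change the answer considerably. A tree observed at all its leaves is observable for all constant positive weights, but it violates (iii) whenever its other nodes do not form a path. In a $d$-regular graph, counting the edges that leave $\mathbf{S}$ shows that (iii) forces $|\mathbf{S}|\geq(d-2)N/(2d-2)$. The constant factor in Theorem \ref{thm5} contrasts with the logarithmic hardness of approximation for general fixed linear systems \cite{Olshevsky}.

The closest quantitative results come from the control of the heat equation, of which the chain is a finite difference scheme. Bounds that are uniform in $N$ were proved for equal constant weights in \cite{LZ}, and for regular time-independent coefficients in \cite{ABM}. Discrete Carleman estimates \cite{BHL} need regular coefficients and leave an exponentially small remainder. For the heat equation itself, measurable time-independent coefficients were treated in \cite{AE}. Theorems \ref{thm1} and \ref{thm4} have no remainder and need no regularity, and the weights may vanish. Total positivity was recently used in \cite{Baranowski} to select optimal sampling times for a time-invariant chain observed at one end.

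Several ingredients of our proof are classical. Total nonnegativity of tridiagonal flows goes back to \cite{KM,Schwarz}; see also \cite{MS}. Lemma \ref{lem1} combines a quantitative form of the argument behind \cite{Anderson,AST} with the smoothing argument of Nash \cite{Nash}. The logarithmic functional in Lemma \ref{lem2} is of the type used in \cite{Nash,DV}. The alternation of dissipation and observation in Lemma \ref{lem3} follows the idea of \cite{LR}. Here it is applied to the volume of the estimation error, in place of a spectral subspace.

\section{Proofs of Statements}
We rescale time so that $T=1$. The weights are then bounded by $A=\max\{1,A^\ast T\}$, and $\delta$ is unchanged. The constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem \ref{thm1}}
The upper bound has three parts. We first bound certain Gram determinants of outputs from below. We use this to bound the volume of the estimation error. Finally we pass from the volume to the error at each node.

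\subsubsection{Preliminaries}
Write $a_i=a_{i,i+1}$, with $a_i=0$ for $i\notin\{1,\dots,N-1\}$. The system is $\dot x=-L(t)x$. Its transition matrix $\Phi(t,s)$ is doubly stochastic for $t\geq s$, and its transpose is the transition matrix for the weights reversed in time on $[s,t]$. Let $L_0$ be the Laplacian of the chain with unit weights, let $e_i$ denote standard basis vectors, and define
$$
W(s,t)=\frac1N\int_s^t\Phi(r,s)\T e_1e_1\T\Phi(r,s)\,dr.
$$
The differences $\mu_i=x_{i+1}-x_i$ obey
\begin{align}\label{mu}
\dot\mu_i=a_{i-1}\mu_{i-1}-2a_i\mu_i+a_{i+1}\mu_{i+1}.
\end{align}

\begin{lemma}\label{lem1}
(a) For $\Phi=\Phi(s+1,s)$, we have $\Phi\T\Phi\leq I-cL_0$ and $\Phi\Phi\T\leq I-cL_0$.

(b) For $t>s$, every entry of $\Phi(t,s)$, and the squared Euclidean norm of every row and column, is at most $C(t-s)^{-1/2}+2/N$.
\end{lemma}

\noindent{\it Proof.} (a) Put $\varepsilon_i=\int_s^{s+1}a_i\mu_i^2dt$, so that $\|x(s)\|^2-\|x(s+1)\|^2=2\sum_i\varepsilon_i$. By (\ref{mu}), for $t\in[s,s+1]$,
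$$
|\mu_i(t)-\mu_i(s)|\leq\sqrt A\big(\sqrt{\varepsilon_{i-1}}+2\sqrt{\varepsilon_i}+\sqrt{\varepsilon_{i+1}}\big).
$$
Also $\delta\mu_i(s)^2\leq2\varepsilon_i+2A\sup_t|\mu_i(t)-\mu_i(s)|^2$. Summing gives $\delta\,x(s)\T L_0x(s)\leq(2+32A^2)\sum_i\varepsilon_i$. This is the first inequality, and time reversal gives the second.

(b) Let $x$ be a probability vector with $m=\|x\|^2\geq2/N$. Put $l=\lceil2/m\rceil\leq\min\{N,3/m\}$. Among any $l$ consecutive entries of $x$, one is at most $1/l$. Hence
$$
m\leq\max_ix_i\leq1/l+\sqrt{l\,x\T L_0x},
$$
and so $x\T L_0x\geq m^3/12$. By (a), $m^{-2}$ increases by at least a positive constant in each unit of time, as long as $m\geq2/N$. This proves the bound for columns. The bound for rows follows by time reversal. For entries, split $[s,t]$ in half and use the Cauchy--Schwarz inequality. \hfill$\square$
\medskip

A matrix is {\it totally nonnegative} (TN) if all its minors are nonnegative. Products and limits of TN matrices are TN. We use three further standard facts.
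\begin{itemize}
\item[(T1)] $\Phi(t,s)$ is TN for $t\geq s$ \cite{Schwarz,MS}. This also follows from (\ref{minors}) below.
\item[(T2)] An invertible matrix $M$ is TN if and only if $\Sigma M^{-1}\Sigma$ is TN, where $\Sigma={\rm diag}((-1)^i)$ \cite{FJ}.
\item[(T3)] If $M$ is an $n\times n$ TN matrix with leading $(n-1)\times(n-1)$ block $M'$, then $0\leq\det M\leq M_{nn}\det M'$ \cite{FJ}.
\end{itemize}

In what follows, $p$ is any integer in $\{1,\dots,N\}$, and
$$
K=N/p\geq1,\qquad\theta=3Np=3N^2/K.
$$

\subsubsection{Gram Determinants of Outputs}
\begin{lemma}\label{lem2}
Let $s\geq0$.

(a) Let $U$ be an $N\times k$ matrix, $k\geq1$, with orthonormal columns and nonnegative $k\times k$ minors. Put $D=\tr(U\T L_0U)$. Then
$$
\det\big(U\T W(s,s+\theta)U\big)\geq e^{-C(\theta D+kK)}.
$$

(b) Let $k=\lfloor K\rfloor$. There are inputs $u^1,\dots,u^k$ on $[s,s+\theta]$ with $\int|u^l|dt\leq\pi\sqrt p$ and the following property. If $y^l$ is the first coordinate of the solution of $\dot x=-L(t)x+u^le_N$, $x(s)=0$, then
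$$
\det\Big[\frac1N\int_s^{s+\theta}y^ly^m\,dt\Big]_{l,m=1}^k\geq e^{-CK^2}.
$$
\end{lemma}

\noindent{\it Proof.} We regard a $k\times k$ minor as a weight on configurations of $k$ particles. We then estimate the cost of moving the particles out of the chain through node $1$.

\medskip
\noindent{\it Step 1: An extended system.} Extend the state to a finitely supported sequence $(z_i)_{i\in\mathbb{Z}}$ with $z_i=x_i$ for $1\leq i\leq N$. The sites $i\leq0$ store past outputs and are initially zero. The sites $i>N$ store future inputs. Put $\kappa=\pi/p$, and divide $[s,s+\theta]$ into $3N$ stages of length $p$. Each stage consists of three operations.
\begin{itemize}
\item[(S1)] Move the entries at the sites $i\leq0$ one step to the left, and set $z_0=0$.
\item[(S2)] For the duration of the stage, run $\dot z_0=\kappa x_1$ and $\dot x=-L(t)x+\kappa z_{N+1}e_N$, with all other entries fixed.
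\item[(S3)] Discard $z_{N+1}$, and move the entries at the sites $i\geq N+2$ one step to the left.
\end{itemize}
After the last stage, the Cauchy--Schwarz inequality gives
\begin{align}\label{record}
\sum_{i\leq0}z_i^2\leq\pi^2K\cdot\frac1N\int_s^{s+\theta}x_1^2\,dt.
\end{align}

Run $k$ such sequences $z^1,\dots,z^k$. Let $\Omega=\{X\in\mathbb{Z}^k:X_1<\dots<X_k\}$. Put $F(X)=\det[z^l_{X_j}]_{j,l}$ on $\Omega$, and $F=0$ elsewhere. By multilinearity of the determinant, during (S2) we have, for $X\in\Omega$,
\begin{align}\label{minors}
\dot F(X)=\sum_{j=1}^k\Big[&a_{X_j}\big(F(X+e_j)-F(X)\big)+a_{X_j-1}\big(F(X-e_j)-F(X)\big)\nonumber\\
&+\kappa\,1_{\{X_j\in\{0,N\}\}}F(X+e_j)\Big].
\end{align}
The off-diagonal coefficients of this linear system are nonnegative. We will always start with $F\geq0$, and all three operations preserve this property.

For a finitely supported $\psi\geq0$ on $\Omega$ with $\sum\psi^2=1$, extended by zero to $\mathbb{Z}^k$, define
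$$
\mathcal{H}(F,\psi)=\sum_{X:\,\psi(X)>0}\psi(X)^2\log\frac{F(X)}{\psi(X)},\qquad
\mathcal{D}(\psi)=\sum_{j=1}^k\ \sum_{X:\,X_j\geq1}\big(\psi(X+e_j)-\psi(X)\big)^2.
$$

\medskip
\noindent{\it Step 2: The cost of one stage.} Let $1\leq q\leq k$. Suppose that every $X$ in the support of $\psi$ satisfies
\begin{align}\label{support}
X_{j+1}-X_j\geq2\ \mbox{ for }j<q,\qquad 1\leq X_j\leq N\ \mbox{ for }j>q.
\end{align}
Put $\psi^+(X)=\psi(X+e_1+\dots+e_q)$, and note that $\mathcal{D}(\psi^+)\leq\mathcal{D}(\psi)$. We claim that, if $F$ and $F^+$ are the minors before and after a stage, then
\begin{align}\label{stage}
\mathcal{H}(F^+,\psi^+)\geq\mathcal{H}(F,\psi)-Ap\,\mathcal{D}(\psi)-Ck/p.
\end{align}

Divide the stage into $p$ unit intervals. Define angles $\varphi_1,\dots,\varphi_{N+1}$ that start at zero and satisfy, on each unit interval $\mathcal{I}$,
$$
\dot\varphi_1=\dot\varphi_{N+1}=\frac\kappa2,\qquad
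\dot\varphi_i(t)=\frac\kappa2\,\frac{a_{i-1}(t)}{\int_{\mathcal{I}}a_{i-1}}\quad(2\leq i\leq N).
$$
They agree at the endpoints of the unit intervals, so any two differ by at most $\kappa/2$. They all end at $\pi/2$.

Draw a configuration with law $\psi^2$, and move each of the particles $1,\dots,q$ one step to the left. A particle that starts at a site $i\leq0$ moves in (S1), and one that starts at $i\geq N+2$ moves in (S3). A particle that starts at $i\in\{1,\dots,N+1\}$ moves during (S2), at an independent random time with distribution function $\sin^2\varphi_i(t)$. By (\ref{support}), the configuration stays in $\Omega$, and no particle is at $N+1$ when (S3) begins.

Let $\rho$ be the current law of the configuration. It starts as $\psi^2$ and ends as $(\psi^+)^2$. The operations (S1) and (S3) relabel $F$ and $\rho$ in the same way, so they do not change $\mathcal{H}(F,\sqrt\rho)$. In (S2) we may assume $F>0$ on $\Omega$. Indeed, we only use (\ref{minors}), which splits into finite systems, so we can add a positive constant to its initial data and let that constant tend to zero. Since $\sqrt\rho$ is Lipschitz in time, $\mathcal{H}(F,\sqrt\rho)$ is absolutely continuous, and almost everywhere
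\begin{align}\label{derivative}
\frac{d}{dt}\mathcal{H}(F,\sqrt\rho)=\sum_{\rho>0}\rho\,\frac{\dot F}{F}+\sum_{\rho>0}\dot\rho\,\log\frac{F}{\sqrt\rho}.
\end{align}

Fix $j$ and $Z\in\mathbb{Z}^{k-1}$. For $1\leq i\leq N+1$, let $\sigma_i$ be the probability that particle $j$ began the stage at $i$ and that the other particles are now at $Z$. Put $\sigma_0=\sigma_{N+2}=0$. If $j>q$, read all the angles below as zero. The probability that particle $j$ is now at $i$ and the others are at $Z$ is
\begin{align}\label{rho}
\rho_i=\sigma_i\cos^2\varphi_i+\sigma_{i+1}\sin^2\varphi_{i+1},\qquad0\leq i\leq N+1.
\end{align}
Let $F_i$ be the value of $F$ at this configuration. For $1\leq i\leq N+1$, put $\omega_i=\sqrt{\rho_i\rho_{i-1}}$. The probability flux from $i$ to $i-1$ is
$$
J_i=2\sigma_i\sin\varphi_i\cos\varphi_i\,\dot\varphi_i,\qquad\mbox{and}\qquad0\leq J_i\leq2\omega_i\dot\varphi_i.
$$

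We group the terms of (\ref{derivative}) by the triples $(j,Z,i)$, that is, by the bonds of $\mathbb{Z}^k$. Suppose first that $\omega_i>0$, and put $\lambda=F_{i-1}\sqrt{\rho_i}/(F_i\sqrt{\rho_{i-1}})$. For $i=1$ and $i=N+1$ we have $J_i\leq\kappa\omega_i$, and the bond contributes
$$
\kappa\omega_i/\lambda+J_i\log\lambda\geq J_i(1/\lambda+\log\lambda)\geq0.
$$
For $2\leq i\leq N$ it contributes
$$
a_{i-1}\omega_i(\lambda+1/\lambda-2)+J_i\log\lambda-a_{i-1}\big(\sqrt{\rho_i}-\sqrt{\rho_{i-1}}\big)^2.
$$
Here $\lambda+1/\lambda-2\geq(\log\lambda)^2$ and $J_i\leq\kappa a_{i-1}\omega_i/\delta$. The contribution is therefore at least
\begin{align}\label{bond}
-\frac{A\kappa^2}{4\delta^2}\,\omega_i-A\big(\sqrt{\rho_i}-\sqrt{\rho_{i-1}}\big)^2.
\end{align}
If $\omega_i=0$, then $J_i=0$, and the same lower bounds follow from $F\geq0$.

For each $j$, the sum of $\omega_i$ over $Z$ and $i$ is at most one. By (\ref{rho}), $\sqrt{\rho_i}$ is the length of the planar vector $(\sqrt{\sigma_i}\cos\varphi_i,\sqrt{\sigma_{i+1}}\sin\varphi_{i+1})$. Apply the triangle inequality, and pair the cosine and sine differences that have the same indices. This gives
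\begin{align*}
\sum_{i=2}^N\big(\sqrt{\rho_i}-\sqrt{\rho_{i-1}}\big)^2
&\leq\sum_{i=1}^N\Big[\big(\sqrt{\sigma_{i+1}}-\sqrt{\sigma_i}\big)^2+2\sqrt{\sigma_i\sigma_{i+1}}\big(1-\cos(\varphi_{i+1}-\varphi_i)\big)\Big]\\
&\leq\sum_{i=1}^N\big(\sqrt{\sigma_{i+1}}-\sqrt{\sigma_i}\big)^2+\frac{\kappa^2}{4}\sum_{i=1}^{N+1}\sigma_i.
\end{align*}
As a function of $Z$, $\sigma_i$ is the image of the slice $\psi^2|_{X_j=i}$ under a Markov kernel that does not depend on $i$. By the Cauchy--Schwarz inequality, such a kernel does not increase the $\ell^2$ distance between square roots. Summing over $Z$ and $j$, the right-hand side is thus at most $\mathcal{D}(\psi)+k\kappa^2/4$. Together with (\ref{bond}), this shows that (\ref{derivative}) is at least $-A\mathcal{D}(\psi)-Ck/p^2$. Integration proves (\ref{stage}).

\medskip
\noindent{\it Step 3: The cost of all stages.} Start from $F_0$ and $\psi_0$. Suppose that (\ref{stage}) is applied in all $3N$ stages, and that the final $\psi$ is supported in $\{X_k\leq0\}$. Let $Y$ be the Gram matrix of the $k$ outputs $z_1^1,\dots,z_1^k$ for the measure $dt/N$ on $[s,s+\theta]$. Using (\ref{record}), the Cauchy--Binet formula, and the inequalities of Cauchy--Schwarz and Jensen, we obtain at the final time
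$$
(\pi^2K)^k\det Y\geq\sum_{X_k\leq0}F(X)^2\geq\Big(\sum_X\psi(X)F(X)\Big)^2\geq e^{2\mathcal{H}(F,\psi)}.
$$
Consequently,
\begin{align}\label{total}
\log\det Y\geq2\mathcal{H}(F_0,\psi_0)-2A\theta\,\mathcal{D}(\psi_0)-CkK.
\end{align}

\medskip
\noindent{\it Step 4: Proof of (a).} Let $z^l$ start as the $l$th column of $U$, extended by zero. Then $Y=U\T W(s,s+\theta)U$, $F_0\geq0$ and $\sum F_0^2=1$. Moreover,
$$
D=\sum_{j=1}^k\ \sum_{X:\,1\leq X_j\leq N-1}\big(F_0(X+e_j)-F_0(X)\big)^2.
$$
To see this, take unit weights and $\kappa=0$ in (\ref{minors}), and differentiate $\sum F^2=\det(U\T e^{-2tL_0}U)$ at $t=0$.

The only further nonzero terms in $\mathcal{D}(F_0)$ have $j=k$ and $X_k=N$. We control them with a cutoff. Put $\nu_i=(\sum_{X_k=i}F_0(X)^2)^{1/2}$. Then $\sum_{i=1}^N\nu_i^2=1$ and $\sum_{i=1}^{N-1}(\nu_{i+1}-\nu_i)^2\leq D$, so
$$
\max_i\nu_i^2\leq\zeta:=1/N+2\sqrt D.
$$
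Let $\eta(i)=\min\{1,2\zeta(N+1-i)\}$ for $i\leq N$, and $\eta(i)=0$ otherwise. Put $\chi(X)=\eta(X_k)F_0(X)$. Fewer than $1/(2\zeta)$ sites $i\leq N$ have $\eta(i)<1$, so $\|\chi\|^2\geq1/2$. Since $\eta(N+1)=0$ and $|\eta(i+1)-\eta(i)|\leq2\zeta$, we also have $\mathcal{D}(\chi)\leq2D+8\zeta^2$. Hence $\psi_0=\chi/\|\chi\|$ satisfies
$$
\mathcal{H}(F_0,\psi_0)\geq-\tfrac12\log2,\qquad\mathcal{D}(\psi_0)\leq C(D+N^{-2}).
$$

In stage $m$ take $q=\min\{m,k\}$. Each particle starts moving one stage after its left neighbor, so (\ref{support}) holds. Every particle makes more than $N$ moves. Now (\ref{total}) and $\theta\leq3N^2$ give (a).

\medskip
\noindent{\it Step 5: Proof of (b).} Let $z^l$ start as the unit vector supported on the sites $N+2(l-1)p+r$, $1\leq r\leq p$, with positive entries proportional to $\sin(\pi r/(p+1))$. The resulting input $u^l=\kappa z^l_{N+1}$ has $\int|u^l|dt\leq\pi\sqrt p$. The supports are ordered, at distance at least two from each other, and contained in $\{N+1,\dots,3N\}$. Thus $F_0(X)=\prod_jz^j_{X_j}$. Take $\psi_0=F_0$, and $q=k$ in every stage. Then $\mathcal{H}(F_0,\psi_0)=0$ and $\mathcal{D}(\psi_0)\leq\pi^2k/p^2$, so (\ref{total}) gives (b). \hfill$\square$
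\medskip

Taking $U=I$ in (a) shows in particular that $W(0,\theta)$ is invertible.

\subsubsection{The Volume of the Estimation Error}
\begin{lemma}\label{lem3}
We have $\det W(0,2\theta)\leq e^{CK^2}\det W(0,\theta)$.
\end{lemma}

\noindent{\it Proof.} Fix $\varepsilon>0$ and consider the Kalman filter covariance
$$
P(t)=\Phi(t,0)\big(\varepsilon I+W(0,t)\big)^{-1}\Phi(t,0)\T.
$$
No constant below depends on $\varepsilon$. For $t\geq s$,
\begin{align}\label{update}
P(t)=\Phi(t,s)\big(P(s)^{-1}+W(s,t)\big)^{-1}\Phi(t,s)\T.
\end{align}

We first show that $P(t)$ is TN. If $W(0,t)$ is replaced by a Riemann sum, then $P(t)$ is obtained from $I/\varepsilon$ by finitely many maps of the forms $P\mapsto\Phi P\Phi\T$ and $P\mapsto(P^{-1}+he_1e_1\T)^{-1}$ with $h>0$. The first preserves total nonnegativity by (T1). The second preserves it by (T2), because a TN matrix remains TN when its $(1,1)$ entry is increased. The claim follows in the limit.

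Let $k(t)$ be the number of eigenvalues of $P(t)$ greater than one, and let $\mathcal{E}(t)\geq0$ be the sum of their logarithms. Let the columns of $U(t)$ be corresponding orthonormal eigenvectors, and put $D(t)=\tr(U(t)\T L_0U(t))$. Empty determinants equal one. If $k=k(t)\geq1$, the matrix of $k\times k$ minors of $P(t)$ is nonnegative. Its largest eigenvalue is simple, and the maximal minors of $U(t)$ form an eigenvector for it. By the Perron--Frobenius theorem, these minors are nonnegative, after changing the sign of one column if necessary. So Lemma \ref{lem2}(a) applies to $U(t)$.

Let $\bar P$ be obtained from $P(t)$ by raising all eigenvalues below one to one. For every positive semidefinite $Q$,
\begin{align}\label{det}
\det(I+P(t)Q)\leq\det\bar P\,\det(\bar P^{-1}+Q)\leq e^{\mathcal{E}(t)+\tr Q}.
\end{align}

\medskip
\noindent{\it Dissipation.} Put $V=\Phi(t,t-1)\T U(t)$. By (\ref{update}) and Lemma \ref{lem1}(a),
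$$
e^{\mathcal{E}(t)}\leq\det\big(V\T P(t-1)V\big)\leq e^{\mathcal{E}(t-1)}\det(V\T V)\leq e^{\mathcal{E}(t-1)-cD(t)}.
$$
Thus $\mathcal{E}$ is nonincreasing along the integers, and
\begin{align}\label{dissipation}
cD(t)\leq\mathcal{E}(t-1)-\mathcal{E}(t).
\end{align}

\medskip
\noindent{\it Observation.} Write $P,U,k,D$ for the values at time $t$, and put $W=W(t,t+\theta)$ and $\Phi=\Phi(t+\theta,t)$. Lemma \ref{lem1}(b) gives $\tr W\leq C$ and $\tr(\Phi\T\Phi)\leq CK$. By (\ref{update}),
$$
e^{\mathcal{E}(t+\theta)}\leq\det\big(I+P(t+\theta)\big)=\frac{\det\big(I+P(W+\Phi\T\Phi)\big)}{\det(I+PW)}.
$$
By (\ref{det}), the numerator is at most $e^{\mathcal{E}(t)+CK}$. Since $P\geq U(U\T PU)U\T$, the denominator is at least $e^{\mathcal{E}(t)}\det(U\T WU)$. Lemma \ref{lem2}(a) now yields
$$
\mathcal{E}(t+\theta)\leq C\big(\theta D+(k+1)K\big).
$$
The eigenvalues of $L_0$ are $4\sin^2(\pi l/(2N))\geq4l^2/N^2$, $0\leq l<N$, and $D$ is at least the sum of the $k$ smallest. For $k\geq1$ it follows that
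$(k-1)K\leq(k-1)^3/K+K^2\leq\theta D+K^2$. Therefore
\begin{align}\label{observation}
\mathcal{E}(t+\theta)\leq C\big(\theta D(t)+K^2\big).
\end{align}

\medskip
\noindent{\it Iteration.} Let $t\geq0$ be an integer. By (\ref{dissipation}), some integer $t'\in(t,t+\theta]$ satisfies $c\theta D(t')\leq\mathcal{E}(t)-\mathcal{E}(t+2\theta)$. Applying (\ref{observation}) at $t'$ gives
$$
\mathcal{E}(t+2\theta)\leq C\big(\mathcal{E}(t)-\mathcal{E}(t+2\theta)+K^2\big).
$$
Put $\vartheta=C/(1+C)<1$ and $E_n=\mathcal{E}(3Nn)$. Since $p$ was arbitrary, we have shown that
$$
E_{n+2p}\leq\vartheta E_n+N^2/p^2,\qquad n\geq0,\quad1\leq p\leq N.
$$
Also $E_1\leq CN^2$, by (\ref{observation}) with $t=0$, $p=1$ and $D(0)\leq\tr L_0\leq2N$.

Choose $\gamma\in(0,1/4)$ with $\vartheta<(1-2\gamma)^2$. We claim that $E_n\leq BN^2/n^2$ for $1\leq n\leq N$, where $B$ is a large constant. For $n\leq1/\gamma$ this follows from $E_n\leq E_1$. For larger $n$, use the recurrence with step $\lfloor\gamma n\rfloor\geq\gamma n/2$. By induction,
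$$
E_n\leq\Big(\frac{\vartheta B}{(1-2\gamma)^2}+\frac4{\gamma^2}\Big)\frac{N^2}{n^2}\leq\frac{BN^2}{n^2}.
$$
In particular, $\mathcal{E}(\theta)=E_p\leq BK^2$. Finally, by (\ref{det}),
$$
\frac{\det(\varepsilon I+W(0,2\theta))}{\det(\varepsilon I+W(0,\theta))}=\det\big(I+P(\theta)W(\theta,2\theta)\big)\leq e^{CK^2}.
$$
Letting $\varepsilon\to0$ completes the proof. \hfill$\square$

\subsubsection{The Upper Bound}
Lemma \ref{lem3} has the exponent $K^2$, whereas we need $K$. To obtain it, we compare the estimation error with the detectability of an impulse at the far end of the chain.

Let $\mathscr{H}=L^2([0,2\theta],dt/N)$. Let $\mathscr{V}\subset\mathscr{H}$ be the space of outputs $x_1$ of (\ref{sys}). It has the basis $\phi_j=\Phi(\cdot,0)_{1j}$, $1\leq j\leq N$, with Gram matrix $W(0,2\theta)$. For $r\in[\theta,2\theta]$, define
$$
h_r(t)=1_{\{t\geq r\}}\Phi(t,r)_{1N},\qquad d(r)=\dist(h_r,\mathscr{V}).
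$$

\begin{lemma}\label{lem4}
Every solution of (\ref{sys}) satisfies $d(r)\,|x_i(3\theta)|\leq\Phi(3\theta,r)_{iN}\,\|x_1\|_{\mathscr{H}}$ for all $i$ and all $r\in[\theta,2\theta]$.
\end{lemma}

\noindent{\it Proof.} We may assume $d(r)>0$. Let $\widehat W$ be the Gram matrix of $\phi_1,\dots,\phi_N,h_r$, so that $\det\widehat W=d(r)^2\det W(0,2\theta)$. Put
$$
b=\big(\Phi(3\theta,0)_{i1},\dots,\Phi(3\theta,0)_{iN},\Phi(3\theta,r)_{iN}\big)\T.
$$
For $0<t_1<\dots<t_N<2\theta$, let $M$ be the square matrix with rows $(\phi_1,\dots,\phi_N,h_r)(t_l)$, $1\leq l\leq N$, followed by the row $b\T$. It maps $(x(0),\alpha)$ to $(x_1(t_1),\dots,x_1(t_N),x_i(3\theta))$, for the trajectory in which $\alpha$ is added to $x_N$ at time $r$.

This map is TN. To see it, follow the list consisting of the samples taken so far, the state, and $\alpha$ if it has not yet been used. We apply transition matrices to the state, duplicate its first entry at each $t_l$, replace the last two entries by their sum at $r$, and finally delete some entries. Each of these operations is TN.

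By (T3), $(\det M)^2\leq b_{N+1}^2(\det[\phi_j(t_l)])^2$. Integrate over $t_1<\dots<t_N$ with the measure $dt/N$ in each variable. By the integral form of the Cauchy--Binet formula, this gives
$$
\det(\widehat W+bb\T)-\det\widehat W\leq b_{N+1}^2\det W(0,2\theta).
$$
The left-hand side equals $(b\T\widehat W^{-1}b)\det\widehat W$, so $d(r)^2\,b\T\widehat W^{-1}b\leq b_{N+1}^2$. With $\xi=(x(0)\T,0)\T$, we also have
$$
x_i(3\theta)^2=(b\T\xi)^2\leq(b\T\widehat W^{-1}b)(\xi\T\widehat W\xi)=(b\T\widehat W^{-1}b)\|x_1\|_{\mathscr{H}}^2.
$$
The lemma follows. \hfill$\square$
\medskip

It remains to find $r$ for which $d(r)$ is not too small. Take $u^l$ and $y^l$ from Lemma \ref{lem2}(b) with $s=\theta$, and extend $y^l$ by zero to $[0,\theta]$. Let $Y$ be the Gram matrix of $y^1,\dots,y^k$ in $\mathscr{H}$, and let $R$ be that of $\phi_1,\dots,\phi_N,y^1,\dots,y^k$.

The matrix $R-{\rm diag}(W(0,\theta),0)$ is positive semidefinite and has lower right block $Y$. Hence the Schur complement of $Y$ in $R$ is at least $W(0,\theta)$. Together with Hadamard's inequality for the other Schur complement, this gives
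$$
\det W(0,\theta)\det Y\leq\det R\leq\det W(0,2\theta)\prod_{l=1}^k\dist(y^l,\mathscr{V})^2.
$$
By Lemmas \ref{lem2}(b) and \ref{lem3}, the product is at least $e^{-CK^2}$. Since $k\geq K/2$, some $l$ has $\dist(y^l,\mathscr{V})\geq e^{-CK}$. Now $y^l=\int u^l(r)h_r\,dr$ and $\int|u^l|dr\leq\pi\sqrt p$. So some $r\in[\theta,2\theta]$ has $d(r)\geq e^{-CK}/\sqrt p$.

By Lemma \ref{lem1}(b) and $\theta\leq3N^2$, we have $\Phi(3\theta,r)_{iN}\leq C\theta^{-1/2}$. As $p\leq N$, Lemma \ref{lem4} yields
\begin{align}\label{window}
\max_i|x_i(3\theta)|\leq e^{CK}\Big(\frac1\theta\int_0^{3\theta}x_1^2\,dt\Big)^{1/2}.
\end{align}
The same bound holds on every interval of length $3\theta$.

Given $\tau\geq9N$, choose $p=\min\{N,\lfloor\tau/(9N)\rfloor\}$. Then $K\leq1+18N^2/\tau$, and $[0,\tau]$ contains at least $\tau/(6\theta)$ nonoverlapping intervals of length $3\theta$. On one of them, $\theta^{-1}\int x_1^2dt\leq6\tau^{-1}\int_0^\tau x_1^2dt$. Apply (\ref{window}) there. Since $\max_i|x_i(t)|$ is nonincreasing, the upper bound in (\ref{main}) follows. Only the weights on $[0,\tau]$ have been used.

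\subsubsection{The Lower Bound}
Let $m=\lfloor N/2\rfloor\geq N/3$. Take $x_i(0)=0$ for $i\leq m$ and $x_i(0)=1$ for $i>m$. The average is preserved, so $\max_ix_i(\tau)\geq1/2$. With $\mu_0=x_1$ and $\mu_N=1-x_N$, equation (\ref{mu}) holds for $0\leq i\leq N$, and all $\mu_i$ stay nonnegative. For $0<\beta\leq1$,
$$
\frac{d}{dt}\sum_{i=0}^Ne^{-\beta i}\mu_i=2(\cosh\beta-1)\sum_{i=0}^Na_ie^{-\beta i}\mu_i\leq2A\beta^2\sum_{i=0}^Ne^{-\beta i}\mu_i.
$$
Hence $0\leq x_1(t)\leq\exp(-\beta N/3+2A\beta^2\tau)$ on $[0,\tau]$. The choice $\beta=N/(12A\tau)$ gives $\Gamma(\tau)\geq\frac12\exp(N^2/(72A\tau))$. This completes the proof of Theorem \ref{thm1}.

\begin{remark}\label{rem}
In the original time units, suppose that $A^\ast T\geq2\delta$. Switch on the odd and the even edges alternately, for a time $T/2$ each and with weight $2\delta/T$. Starting from $x(0)=e_N$, the support grows by at most one node in each phase. Hence $\Gamma(\tau)=\infty$ for $0<\tau\leq(N-2)T/2$.
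\end{remark}

\subsection{Proof of Theorem \ref{thm2}}
The implication (i) $\Rightarrow$ (ii) is immediate.

\medskip
\noindent(iii) $\Rightarrow$ (i): Let $\mathbf{B}$ be a component of $\mathbf{G}-\mathbf{S}$ with an end adjacent to $v\in\mathbf{S}$. The node $v$, followed by the nodes of $\mathbf{B}$ from that end, forms a chain with $n\leq N$ nodes. Every other edge at these nodes carries one of the local signals. So the state $\hat x$ of this chain obeys
\begin{align}\label{forced}
\dot{\hat x}=-L(t)\hat x+u(t),\qquad\|u(t)\|_1\leq g(t),
\end{align}
where $L(t)$ is the Laplacian of the chain and $g$ is as in Theorem \ref{thm3}, here with $w=0$.

On $[s,s+9N]$, let $z$ solve (\ref{forced}) with $z(s)=0$. Then $|z_i(t)|\leq\int_s^{s+9N}g\,dt$. Applying Theorem \ref{thm1} to $\hat x-z$ bounds the states in $\mathbf{B}$ at time $s+9N$ by a multiple of the $L^2$ norm of the local signals. The same holds for the states in $\mathbf{S}$, since $x_v$ is a local signal and $\dot x_v=\sum_jf_{vj}$. These multiples do not depend on $s$. As $\|x(s)\|\leq e^{18AN^2}\|x(s+9N)\|$, we obtain $\alpha_1$. The existence of $\alpha_2$ follows from the boundedness of the weights.

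\medskip
\noindent(ii) $\Rightarrow$ (iii): Suppose that a component $\mathbf{B}$ with $m$ nodes violates (iii). Some node of $\mathbf{B}$ is adjacent to $\mathbf{S}$, so $m\geq3$. We choose distinct nodes $v_1,\dots,v_q$ such that each $\mathbf{B}-v_l$ is connected.
\begin{itemize}
\item If $\mathbf{B}$ is a path, let $q=2$ and take its two ends.
\item Otherwise, $\mathbf{B}$ is a cycle or has a spanning tree with at least three leaves. Let $q=3$, and take three nodes of the cycle or three such leaves.
\end{itemize}
In both cases every edge of $\mathbf{B}$ lies in some $\mathbf{B}-v_l$.

Let $L_l$ be the unit-weight Laplacian of $\mathbf{B}-v_l$, viewed as an $m\times m$ matrix. We work on the subspace of vectors with zero sum. There, as $h\to\infty$, $e^{-hL_l}$ tends to the orthogonal projection $\Pi_l$ onto the line spanned by $\xi_l=e_{v_l}-\mathbf{1}/m$. For $l\neq l'$ we have $\Pi_l\xi_{l'}=-\xi_l/(m-1)$. The rank one map $\Pi_q\cdots\Pi_1$ therefore has the simple eigenvalue $(1-m)^{-q}$, with eigenvector $\xi_q$. For large $h$, the matrix $e^{-hL_q}\cdots e^{-hL_1}$ has a real eigenvalue near $(1-m)^{-q}$, with a real eigenvector $\xi$ near $\xi_q$.

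Start from $\xi$ and apply $L_1,\dots,L_q$ periodically, each for the time $h$. Every period multiplies the solution by this eigenvalue. If $q=3$, the eigenvalue is negative, so every coordinate vanishes at some time in the period. If $q=2$, the state is near $\xi_2$ at time $0$ and near $-\xi_1/(m-1)$ at time $h$. Every interior coordinate then changes sign, and only interior nodes are adjacent to $\mathbf{S}$.

For each $j\in\mathbf{B}$ adjacent to $\mathbf{S}$, choose a time in the period at which $x_j=0$, and insert a pause of length one there. During the pause, the edges inside $\mathbf{B}$ are off and the edges from $j$ to $\mathbf{S}$ are on. The latter edges are off at all other times. Edges with no end in $\mathbf{B}$ are always on, and all states outside $\mathbf{B}$ are zero. Nothing changes during a pause, so we obtain a nonzero solution of (\ref{sys}). Every edge is used in each period, and all local signals vanish. This contradicts (ii).

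\subsection{Proof of Theorem \ref{thm3}}
Equation (\ref{forced}) remains valid with the disturbances included in $u$. By keeping only the last $9n^2$ units of time, we may assume $\tau\leq9n^2$. Let $z$ solve (\ref{forced}) with $z(0)=0$. By Lemma \ref{lem1}(b), for $t\leq\tau$,
$$
|z_i(t)|\leq\int_0^t\big(C(t-r)^{-1/2}+2/n\big)g(r)\,dr\leq Cn\sup_{[0,\tau]}g.
$$
The result follows by applying Theorem \ref{thm1} to $\hat x-z$.

\subsection{Proof of Theorem \ref{thm4}}
Subtracting $b$ from all states, we may assume $b=0$. For $\xi\in\mathbb{R}^N$, put $z(t)=\Phi(\tau,t)\T\xi$. Then
$$
\xi\T x(\tau)=z(0)\T x(0)+\int_0^\tau z_1(t)u(t)\,dt.
$$
The function $z(\tau-t)$ solves (\ref{sys}) for the time-reversed weights. By Theorem \ref{thm1}, the map $z_1\mapsto-z(0)\T x(0)$ is a well-defined linear functional on a subspace of $L^2(0,\tau)$, with norm at most $C\tau^{-1/2}e^{CN^2/\tau}\|x(0)\|_1$. Let $u$ be its Riesz representative. Then $\xi\T x(\tau)=0$ for all $\xi$, and $u$ has the stated bound.

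\subsection{Proof of Theorem \ref{thm5}}
We reduce from minimum vertex cover \cite{Karp}. Given a connected graph $\mathbf{H}$ with at least one edge, form $\mathbf{G}$ by attaching a leaf $v'$ to each node $v$. Every vertex cover of $\mathbf{H}$ satisfies (iii) in $\mathbf{G}$. Conversely, let $\mathbf{S}$ satisfy (iii), and let $\{u,v\}$ be an edge of $\mathbf{H}$. If $\mathbf{S}$ missed $u',u,v,v'$, their component would be a path with ends $u'$ and $v'$, neither of which is adjacent to $\mathbf{S}$. Hence replacing each attached leaf in $\mathbf{S}$ by its neighbor gives a vertex cover of $\mathbf{H}$. The two minima are therefore equal.

For the approximation, choose greedily a maximal family of disjoint sets, each consisting of a node and three of its neighbors, and select all their nodes. The remaining components are cycles and paths. Select one node from each cycle, and one end from each path that has no end adjacent to a selected node. The result satisfies (iii).

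The four-node sets, these cycles and these paths are disjoint, and we selected at most four nodes from each. Any set satisfying (iii) meets all of them. This is clear for the four-node sets and the cycles. For the paths, it holds because both ends are leaves of $\mathbf{G}$, as in the previous paragraph. The factor four follows.

\section{Conclusions}
For a chain with known, bounded and persistently active weights, we have determined the optimal gain for recovering the current state from one end agent, up to constants and for all observation times $\tau\geq9NT$. On the consensus time scale this gain is bounded independently of the number of agents. We have also characterized the sets of agents in a general undirected graph whose local signals give uniform complete observability under every persistent switching. Our proofs use symmetric nonnegative weights. They do not cover directed or signed networks, or general graphs in which the observing agents record only their own states.

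\end{document}
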